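# Belief Networks from the CI Algorithm under Causal Insufficiency: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A belief network stores a joint distribution on a directed acyclic graph (dag), whose independencies are read off by d-separation. If all common causes are observed, the data determine the dag up to a well understood equivalence [10]. If some are hidden, the Causal Inference (CI) algorithm of Spirtes, Glymour and Scheines [9] returns a partially oriented graph, whose bidirected edges signal hidden common causes.

Kłopotek [4] asked whether these hidden causes are enough to build a belief network. His Theorem 1 asserts that (i) the remaining edges can always be directed so as to give one, and (ii) this network has exactly the dependencies and independencies of the underlying graph. The proof is a sketch, organized around a case analysis in twelve figures. In [5] he reports that the analogous claim for the original Fast CI algorithm fails.

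The closest established result is Zhang's [11, Lemma 4], [12], which builds on [2]. It concerns a later set of orientation rules, some of which CI lacks. Its proof uses a closure property of those rules, chordality of the unoriented part, and a criterion for Markov equivalence.

**The theorem of [4] cannot be proved as printed, because the independence half of (ii) is false.** We give a counterexample with six visible nodes. We prove the rest, namely (i) and the dependence half of (ii), for the unchanged algorithm. We also prove the whole theorem once one rule of CI is strengthened.

For (i) we follow [4] in deleting arrowheads from the true graph, but obtain acyclicity by sorting the nodes by a single number. For (ii) we use one shortest-walk argument. Neither chordality nor an equivalence criterion is assumed.

Several ideas come from earlier work. Zhao, Zheng and Liu [13] showed that minimal collider paths determine Markov equivalence; see [6] for a generalization. Our Lemma 7 is a one-sided version with a direct proof. The first half of Lemma 4 is close to the analysis of "colliders with order" in [1], where shortest connecting paths are also used. The strengthened rule is a form of the principle that a node which destroys an independence is not an ancestor of the nodes involved [3], [6].

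## 2 The Causal Inference Algorithm

Let G be a dag with visible nodes V. As in [4], CI receives exactly the d-separations of G among V.

A *mixed graph* on V has at most one edge, → or ↔, between two nodes, and no directed cycle. As a belief network, it has a parentless hidden common cause in place of each ↔. An asterisk stands for any edge mark, and An(S) is the set of ancestors of S, including S. A mixed graph is *ancestral* if A ∗→ B implies B ∉ An(A).

We use the standard walk form of d-separation [8]. A walk is *open given S* if all its colliders are in S and all its non-colliders are outside S. Two nodes outside S are *connected given S* if an open walk joins them. Otherwise S *separates* them.

An *inducing path* ("including path" in [4]) is a path of G between two visible nodes on which every visible interior node is a collider and every collider is an ancestor of an end. The *inducing path graph* F has A ↔ B if some inducing path between them is into both. Failing that, it has A → B if one is out of A and into B.

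We import one result, the existence of the maximal ancestral graph [7, Section 4].

> There is an ancestral graph M on V with the same separations as G on V. Two nodes are adjacent in M iff an inducing path joins them, iff no subset of V separates them. An edge of M is A → B iff A is an ancestor of B in G.

A *link through S* is a walk with distinct ends whose interior nodes are all colliders and lie in S. An edge is a link through any set. A link is *minimal* if no shorter link through its interior joins its ends. A minimal link is a path.

Let Ψ(v) be the set of non-adjacent pairs {X,Y} such that v ∉ S ∪ {X,Y} for every S that separates X from Y. This is essentially the relation "X and Y are d-connected given v" of [4]. Three standard facts will be used.

**(F1)** *X and Y are connected given S if some walk between them has no non-collider in S and has all its colliders in An(S ∪ {X,Y}).*

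If some collider outside An(S) is an ancestor of X, replace the walk up to the last such collider by a directed path from it to X. Then do likewise at Y. At each remaining collider outside S, insert a trip down to the first node of S and back.

**(F2)** *Nodes X, Y linked in M through An({X,Y}) are adjacent.*

By (F1), no set separates them.

**(F3)** *If A ∈ An(B) in a mixed graph with the same separations as M, then Ψ(A) ⊆ Ψ(B).*

Let S separate X from Y, with B ∈ S ∪ {X,Y}. The set W = An(S ∪ {X,Y}) contains A. A shortest walk from X to Y open given W − {X,Y} would stay in W and so be a link, contradicting (F1). Hence W − {X,Y} separates X from Y too.

CI builds a graph π whose edge marks are arrowheads, tails and circles. It may also *underline* a triple to declare it a non-collider. A *definite non-collider* is underlined or has a tail on the path.

A path U between non-adjacent X and Y is a *definite discriminating path* for its interior node B if the following holds in π. Every interior node v strictly between X and B receives an arrowhead from its neighbour on the side of X, and is

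- either a collider with v → Y,
- or a definite non-collider with v ←∗ Y.

The same is required with X and Y exchanged.

**The CI Algorithm** [9], [4]

Join each inseparable pair by ∘–∘. Record a separating set Sepset(X,Y) for every other pair. Apply the following rules until nothing changes.

- **(C), (D_d)** If U is a definite discriminating path for B between X and Y, make B a collider on U if B ∉ Sepset(X,Y), and underline it otherwise.
- **(D_p)** If A and B are adjacent and there is a directed path from A to B, orient A ∗→ B.
- **(D_c)** If A ∗→ B and the triple A, B, D is underlined, orient B → D.
- **(D_s)** If X ∗→ B ←∗ Y, and a neighbour D of B lies in some set separating X from Y, orient D ∗→ B.

In [4], (C) is the case where the two neighbours of B on U are non-adjacent, and it uses their own Sepset. By Lemma 1 the verdict is the same.

**The CI⁺ Algorithm** is CI with (D_s) replaced by:

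- **(D_s⁺)** If B and D are adjacent and Ψ(B) ⊄ Ψ(D), orient D ∗→ B.

Here ⊄ means "is not a subset of". Every instance of (D_s) is an instance of (D_s⁺), since {X,Y} ∈ Ψ(B) − Ψ(D).

From now on π is the result of CI or CI⁺. A *completion* of π is a mixed graph obtained by replacing each circle with an arrowhead or a tail, so that no underlined triple becomes a collider.

**Lemma 1.** *M is a completion of π. If A ↔ B in M and A ∗→ B in π, then Ψ(B) ⊄ Ψ(A).*

*Proof.* We use induction along the run. Rules (D_p) and (D_c) agree with M, and orient only edges that are directed in M. Rules (D_s) and (D_s⁺) agree with M by (F3), and satisfy the second assertion by definition.

For (C) and (D_d), let S separate X from Y. Take the nodes v strictly between X and B in order, and consider the path that follows U to v and then steps to Y. Inductively, no earlier node blocks this path, so v does. The collider status of v on it is opposite to its status on U. Hence v does not block U.

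The same holds on the side of Y, so B blocks U. Thus B ∈ S iff B is a non-collider on U in M, and the rule agrees with M.

If B is a collider, this shows {X,Y} ∈ Ψ(B). A neighbour A of B on U with A ↔ B in M is an end of U or a collider on U. So A ∈ S ∪ {X,Y}, and {X,Y} ∉ Ψ(A). ∎

## 3 From the Result of CI to a Belief Network

**The CI-to-BN Algorithm** [4]

- A) Keep the edges → and ↔ of π.
- B) Turn each ∘→ into →.
- C) Direct each ∘–∘ so that no underlined triple becomes a collider.

An *output* is a result without directed cycles, as a belief network must be. Equivalently, it is a completion whose bidirected edges are exactly those of π.

**Theorem.**

1. *After CI or CI⁺, an output always exists.*
2. *Every output keeps all dependencies of F. It keeps all independencies of F if and only if it is ancestral. After CI⁺, every output is ancestral.*
3. *There is a dag with six visible nodes for which every output after CI loses an independence of F.*

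We first pass from F to M and then show that π records all minimal links. The three claims follow in order.

**Lemma 2.** *F and M have the same separations.*

*Proof.* An inducing path out of A makes A an ancestor of its other end. So F arises from M by making some directed edges bidirected. Superimpose F and M, so that these pairs carry two edges.

Let A → B, A ↔ B be such a pair, and let C ∗→ A be an edge with C ≠ B. Concatenate the inducing paths behind C ∗→ A and A ↔ B. All nodes of this walk are ancestors of C or B, and its visible interior nodes are colliders. Removing loops gives an inducing path into B, which is also into C if C ↔ A. If instead C → A, then C is an ancestor of B. Either way the union has an edge C ∗→ B with the same mark at C.

So on a shortest open walk of the union, a doubled edge is never met at A by another arrowhead: the two steps could be replaced by C ∗→ B, or deleted if C = B. Exchanging one doubled edge for its twin therefore gives another shortest open walk. Repeating this moves the walk into F or into M, as we please. ∎

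**Lemma 3.** *Let K be a completion and X, Q₁, …, Q_j, B, Y a path, with j ≥ 0 and X, Y non-adjacent. Suppose each Q_i is a collider on it in π and a parent of Y in K. Then each Q_i → Y is in π. Moreover, B is a collider in π if it is one in K, and is underlined otherwise.*

*Proof.* If j > 0, apply induction to X, Q₁, …, Q_j, Y. This gives Q_i → Y for i < j and underlines Q_j, so (D_c) gives Q_j → Y. The path is therefore definite discriminating for B. So π decides the status of B, and K agrees with π. ∎

**Lemma 4.** *Let K be M or an output. Every interior node of a minimal link of K is a collider on it in π. Consequently M and all outputs link the same pairs through the same sets.*

*Proof.* Let v₀, …, v_n be the link. By minimality, every chord is directed out of an interior node. Call an interior node *bad* if it is not a collider in π.

*Let K = M*, and let v_k be bad. By (C), the nodes v_{k−1} and v_{k+1} are adjacent. Up to reversal of the link, v_{k−1} → v_{k+1} with k ≥ 2.

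Take the least i ≥ 0 such that v_{i+1}, …, v_{k−1} are all parents of v_{k+1}. A chord between v_i and v_{k+1} would have to be v_{k+1} → v_i. This is impossible, since v_i ∗→ v_{i+1} → v_{k+1} and M is ancestral. So by Lemma 3, one of v_{i+1}, …, v_{k−1} is bad.

Thus each bad v_k has the following property or its mirror image:

> (L) There is a bad v_l with l < k such that v_l, …, v_{k−1} are parents of v_{k+1}.

The first bad node fails (L), and the last one satisfies it. So there are successive bad nodes v_l and v_k, with l < k, where v_k satisfies (L) and v_l its mirror image. Then v_l, …, v_{k−1} are parents of v_{k+1}, and v_{l+1}, …, v_k are parents of v_{l−1}.

By (F2), v_{l−1} and v_{k+1} are adjacent. Directing this chord would make v_k an ancestor of v_{k+1}, or v_l an ancestor of v_{l−1}. So it is bidirected, contradicting minimality.

*Let K be an output.* The inner edges of the link are bidirected in π, so only an end edge can lack its inward arrowhead in π. Suppose the last one does. Then v_n → v_{n−1} in K.

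Let v_i be the last node before v_{n−1} that is not adjacent to v_n. The nodes v_{i+1}, …, v_{n−2} are parents of v_n, so by Lemma 3 one of them is bad. It can only be v₁. Hence v₁ → v_n, and the first edge also lacks its arrowhead in π. By symmetry we obtain the cycle v₀ → v₁ → v_n → v_{n−1} → v₀, a contradiction. ∎

### Claim 1: an output exists

It suffices to assign finite sets Θ(v) to the nodes so that

- Θ(A) ⊆ Θ(B) whenever A → B in M;
- Θ(A) ⊊ Θ(B) whenever A ↔ B in M and A ∘→ B in π.

Indeed, sort the nodes by |Θ|, breaking ties by a topological order of M. All directed edges of M and all edges ∘→ of π then point forward. In M, direct forward every edge that is not bidirected in π. This only deletes arrowheads standing at circles, and it creates no cycle. So the result is an output.

**For CI⁺, take Θ = Ψ.** The first condition is (F3). In the second, inclusion holds because (D_s⁺) left a circle at A, and it is strict by Lemma 1.

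**For CI, take Θ = Φ**, where Φ(v) is the set of non-adjacent pairs linked in M through An(v). The first condition is obvious. The second is Lemma 6 below.

Lemmas 5 and 6 serve only this case. In both, π comes from CI, the edge A ↔ B of M has a circle at A in π, and edges and ancestors refer to M unless π is named.

**Lemma 5.** *There is no path*

X ∗→ Q₁ ↔ ⋯ ↔ Q_j ↔ N₁ → ⋯ → N_l = A  (j ≥ 0, l ≥ 1)

*with all Q_i → B, all N_i ↔ B, and X distinct from and not adjacent to B.*

For j = 0 the path begins X ∗→ N₁.

*Proof.* Take a shortest such path, and put Q₀ = X. The link X, Q₁, …, Q_j, N₁, B is minimal, since a shorter one would also end in N₁ ↔ B and would shorten the path. By Lemmas 4 and 3, its colliders and the edges Q_i → B are in π.

Each N_i → N_{i+1} is in π too. Consider first i = 1. The node N₂ is not a parent of any Q_r: for r ≥ 1 because N₂ ↔ B, and for r = 0 by (F2) applied to the link. An edge X ∗→ N₂ or Q_r ↔ N₂ would shorten the path. So X is not adjacent to N₂, and every Q_r adjacent to N₂ is its parent. Lemma 3, applied from the last Q_r not adjacent to N₂, underlines Q_j, N₁, N₂. Then (D_c) gives N₁ → N₂.

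For i ≥ 2, the nodes N_{i−1} and N_{i+1} are non-adjacent, as the path is shortest. So (C) and (D_c) apply.

Now, successively for i = 2, …, l, the path X, …, N_i, B is definite discriminating for N_i, and gives B ∗→ N_i in π. Hence B ∗→ A is in π, a contradiction. ∎

**Lemma 6.** *Φ(A) ⊆ Φ(B), and the inclusion is strict if A ∘→ B in π.*

*Proof.* Put T = An(A) − An(B), and note that B ∉ An(A). Lemma 5 has two consequences.

(a) *Every u ∈ T has u ↔ B.* A directed path from u to A stays in T. Going backwards along it, each node is adjacent to B by Lemma 5, and is neither its ancestor nor its descendant.

(b) *If X ∗→ v₁ ↔ ⋯ ↔ v_s is a path with all v_i ∈ An(A) and v_s ∈ T, then X equals B or is adjacent to B.* We may assume that v_s is the first v_i in T. The earlier v_i lie in An(B), so those adjacent to B are its parents. If (b) failed, the last node not adjacent to B would begin a path forbidden by Lemma 5.

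*Inclusion.* Let a minimal link p through An(A) join non-adjacent X and Y. If its interior avoids T, then {X,Y} ∈ Φ(B). Otherwise (b), applied at both ends, shows that X and Y are both adjacent to B. If X ∗→ B ←∗ Y we are done. So suppose B → Y.

The neighbour u of Y on p is not in An(Y), hence not in An(B). So u ↔ B by (a). Also Y ∉ An(A), so Y ↔ u. By (F2), the link Y ↔ u ↔ B ↔ A makes Y and A adjacent. Since u ∈ An(A) − An(Y), this edge is Y ↔ A. In the same way, B → X would imply X ↔ A.

If X ∗→ A, then (C) gives X ∗→ A ←∗ Y in π. The non-collider B lies in every set separating X from Y, so (D_s) puts an arrowhead at A on its edge to B. Otherwise X ∗→ B ↔ A ↔ Y is a minimal link, and Lemma 4 gives that arrowhead. Both contradict the circle at A.

*Strictness.* Since A ↔ B in M, the arrowhead at B came from (D_s), (C) or (D_d).

In the case of (D_s), we have X ∗→ B ←∗ Y with A in a set separating X from Y. Then {X,Y} ∈ Φ(B), and {X,Y} ∉ Φ(A) by (F1).

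Otherwise A is next to B on a definite discriminating path U for B. If A were interior to U, it would be a collider in M, hence in π, contrary to the circle. So U runs from some X to A. By (F2), {X,A} ∉ Φ(A). We show that {X,A} ∈ Φ(B).

Let N be the first node after X on U that is B or a non-collider. The interior nodes Q_i before N are colliders and parents of A, so X, Q₁, …, Q_j, N, A is a link. A non-collider of U is not an ancestor of A and points to its successor. That successor is therefore B or another non-collider. Hence N ∈ An(B).

If every Q_i is in An(B), we are done. Otherwise X is adjacent to B by (b). The edge B → X would put the interior of the link in An({X,A}), contrary to (F2). So X ∗→ B ←∗ A, and again {X,A} ∈ Φ(B). ∎

### Claim 2: dependencies and independencies

**Lemma 7.** *Let the mixed graphs K and H link the same pairs through the same sets, and let K be ancestral. If X and Y are connected given S in K, then they are so in H.*

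*Proof.* Let w = v₀, …, v_n be a shortest walk from X to Y that is open given S in K. We show that **every non-collider v = v_k of w has an H-child on w**.

Reversing w if necessary, we may assume that in K we have v → B := v_{k+1} and B is not a parent of v_{k−1}. (If v_{k−1} ∗→ v → B, the latter holds because K is ancestral. If both edges leave v, choose the direction accordingly.)

Let i < k be largest such that v_i is not both a collider of w and a parent of B. Then T = {v_{i+1}, …, v_k} consists of parents of B, and v_i, …, v_k is a walk whose interior nodes are colliders.

If v_i = B, then i = k−1, and deleting B ← v → B leaves a shorter open walk. So v_i ≠ B.

Suppose v_i is adjacent to B. Then v_i ∗→ B, by our choice if i = k−1 and because K is ancestral otherwise. If v_i is a collider of w, this edge is v_i ↔ B. If v_i → v_{i+1}, it is v_i → B. So stepping from v_i directly to B changes no collider status and shortens w, which is impossible.

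Thus v_i and B are non-adjacent. They are not linked through T in K, because all of T are parents of B. But v_i and v are linked through T in K, hence in H. Also v and B are adjacent in H. If v had no H-child on w, appending v ←∗ B would link v_i to B through T in H. This contradiction proves the assertion.

Since H is acyclic, all nodes of w now lie in An_H(S ∪ {X,Y}). Cut w at its non-colliders and discard the closed pieces. Replace each other piece by a link of H with the same ends, through the interior of that piece. The resulting walk satisfies (F1) in H. ∎

Let H be an output. By Lemma 4, we may apply Lemma 7 with K = M, so H keeps every dependence of M. If H is ancestral, we may exchange the roles, so it keeps every independence too. By Lemma 2 these are the dependencies and independencies of F.

Finally, suppose that π comes from CI⁺, or that H has the same separations as M. Then Ψ(A) ⊆ Ψ(B) along every edge A → B of H, by (D_s⁺) or by (F3) respectively. The ends of a bidirected edge of H have incomparable sets Ψ, by Lemma 1. So no directed path joins them, and H is ancestral. This proves Claim 2.

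### Claim 3: a counterexample for CI

Take the visible nodes R, B, Q, Y, X, A with the edges

R → B, R → Q, R → Y, B → Q, B → Y, Q → Y, X → Q,

A ↔ B, A ↔ Q, A ↔ Y.

Let G have a hidden common cause for each bidirected edge.

The non-adjacent pairs {X,R}, {X,B}, {X,A} and {R,A} are separated by the empty set. The remaining pair {X,Y} is separated by S = {R,B,Q}. Indeed, a walk from X enters Q and must treat it as a collider. Unless it returns to X, it is then blocked at R, B or A. So the displayed graph is M.

Rule (C) gives R ∗→ B ←∗ A and X ∗→ Q ←∗ A. We check that no rule puts an arrowhead at A on its edge to B.

- (D_p) and (D_c) would make B an ancestor of A.
- (C) and (D_s) need two non-adjacent neighbours of A, but B, Q and Y are pairwise adjacent.
- (D_d) needs a definite discriminating path U for A with B next to A. Its ends are non-adjacent and differ from A, so U begins X, Q. Any interior node beyond A would be adjacent to X, so there is none. If B preceded A, the required arrowheads would give a directed path from Q to B, which does not exist. So U ends in A, B. The node before A is then Q or Y. It is a collider on U, so it must be a parent of B, and neither is.

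Thus CI returns A ∘→ B, and **every output contains A → B**. Consider the path X, Q, A, Y in any output. The node Q is a collider in S, while A is outside S and is an ancestor of B ∈ S. By (F1), X and Y are connected given S. The independence of X and Y given {R,B,Q} is lost.

This completes the proof of the Theorem. ∎

In this example {X,Y} ∈ Ψ(A) − Ψ(B), so CI⁺ finds the missing edge A ↔ B.

## 4 Summary and Outlook

CI followed by CI-to-BN always admits an acyclic result, and every such result asserts only true independencies. It may omit a true independence, contrary to [4], because CI can miss a hidden common cause. This happens exactly when the result is not ancestral.

With (D_s⁺) in place of (D_s), both assertions of [4] hold in full. Existence is then a matter of sorting by |Ψ|, and exactness follows from Lemmas 4 and 7.

Like (D_s), the new rule refers to all separating sets, so its direct implementation is exponential. We have not examined how few of these sets suffice, nor what happens when the independence tests make errors.
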